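\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,lmodern}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{Diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\risk}{\mathcal R}
\newcommand{\eqrisk}{\widetilde{\mathcal R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\textbf{SGD with a Cooldown Attains the Optimal Cross-Entropy Risk\\ for Zipf-Distributed Tokens}}
\author{Claude}
\date{Autonomous unpublished manuscript}

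\begin{document}
\maketitle

\begin{abstract}
We analyze one-pass stochastic gradient descent (SGD) on the softmax cross-entropy, for $T$ tokens drawn from a Zipf law of exponent $\alpha>1$ over a vocabulary whose size $d$ is polynomially larger than $T^{1/\alpha}$. We obtain an exact asymptotic equivalent of the last-iterate risk for a broad class of schedules with a cooldown, including Warmup-Stable-Decay (WSD), and for base learning-rates ranging from order $1$ to order $\log T$. It implies that, for $d^{\alpha/2+\eps}\le T\le d^{\alpha-\eps}$, the learning-rate $\frac12\log d$ followed by a short cooldown is optimal among \emph{all estimators}, leading constant included. Both ingredients are necessary: bounded learning-rates lose a factor $(\log T)^{1-1/\alpha}$, and constant schedules lose a power of $T$. The results extend to softmax regression with one-hot features. The proof uses no quadratic approximation. It rests on an identity showing that the cross-entropy gradient flow is also, up to a time change, the gradient flow of a whole family of flattened cross-entropies.
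\end{abstract}

\section{Introduction}

The sharp theory of learning-rate schedules is largely a theory of least squares. For power-law spectra, the best rates and decay shapes are known \citep{li2026,bordelon2026}. \citet{colomban2026} went down to the leading constant by taking features that activate a single direction at a time, as one-hot tokens do. This precision lets them compare cooldown lengths. They find that the tuned learning-rate vanishes polynomially in the horizon, and that the cooldown should span the whole run.

The language models that motivate these works are trained with the cross-entropy, and the restriction to least squares is the first limitation that \citet{colomban2026} list. It cannot be lifted by a Taylor expansion. When the vocabulary is large, the excess loss is carried by rare tokens, whose logits are far from their optimal values. The softmax also couples these tokens to the frequent ones, whose fluctuations are much larger than the final risk.

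We keep the discrete power-law data and treat the actual loss. We ask what the risk of a schedule is, to leading constant, and how the best schedule compares with the best statistical procedure. The second question has a demanding benchmark, because predicting rare tokens is the problem for which Good--Turing smoothing was designed \citep{good1953}.

\paragraph{Summary and contributions.} Let $\omega:=1-1/\alpha$ and $\ell:=\log(d/T^{1/\alpha})$. Our main theorem (Theorem~\ref{th:risk}) states that the risk of the last iterate satisfies
\[
\risk_T\sim\sum_{j=1}^d\pi_j\,\E(\ell-N_j)_+ ,
\]
where $\pi_j$ is the frequency of token $j$ and $N_j$ is the sum of the step sizes used when it was sampled. We evaluate this expression in closed form (Theorems~\ref{th:small} and~\ref{th:large}). No estimator that ignores the ranking of the tokens can beat
\begin{equation}\label{eq:rstar}
\risk^*_T:=\frac{\Gamma(\omega)}{\alpha\,\zeta(\alpha)^{1/\alpha}}\;\ell\,T^{-\omega}
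\end{equation}
to first order (Theorem~\ref{th:lower}). We prove that plain SGD attains $\risk^*_T$ over a polynomial range of horizons, with a base learning-rate $\frac12\log d$ that depends on neither $T$ nor $\alpha$ (Theorem~\ref{th:optimal}). This learning-rate exceeds the classical stability threshold by an unbounded factor. Steps of this order are necessary (Theorem~\ref{th:necessary}), and so is a decay (Theorem~\ref{th:constant}). With one-hot features, the same learning-rate is optimal simultaneously for contexts whose frequencies differ by polynomial factors (Theorem~\ref{th:contexts}).

\paragraph{Setup.} Let $\pi$ be a distribution on $\{1,\dots,d\}$. Logits $\theta\in\R^d$ define the prediction $p_j(\theta)=e^{\theta_j}/\sum_ie^{\theta_i}$. The excess cross-entropy of $\theta$ is $\KL(\pi\,\|\,p(\theta))$.

\paragraph{Stochastic gradient descent (SGD).} Given i.i.d.\ tokens $y_0,\dots,y_{T-1}\sim\pi$, we run
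\begin{equation}\label{eq:sgd}
\theta_0=0,\qquad \theta_{t+1}=\theta_t+\gamma_t(e_{y_t}-p_t),\qquad p_t:=p(\theta_t),
\end{equation}
where $(e_j)$ is the canonical basis. There is no averaging, projection, momentum or regularization. The risk is $\risk_T:=\E\,\KL(\pi\,\|\,p_T)$.

\paragraph{Learning-rate schedule.} The steps are deterministic, of the form $\gamma_t=\gamma\eta_t$ with a base learning-rate $\gamma>0$ and a schedule $\eta_t\in[0,1]$. We write $S_t:=\sum_{u=t}^{T-1}\gamma_u$ for the sum of the remaining steps, and $S:=S_0$. Our main example is WSD with relative cooldown length $c\in(0,1]$ and a fixed cooldown power $q>0$:
\begin{equation}\label{eq:wsd}
\eta_t=\min\Big\{1,\Big(\frac{T-t}{cT}\Big)^q\Big\}.
\end{equation}
The usual linear cooldown is $q=1$.

\paragraph{Notations.} All limits are as $T\to\infty$, and $d$, $\gamma$, $c$ may depend on $T$. We write $u\sim v$ if $u/v\to1$, $u\lesssim v$ if $u\le Cv$ for a constant $C$, and $u\asymp v$ if $u\lesssim v\lesssim u$. We set $x_+:=\max\{x,0\}$ and $(\omega)_n:=\Gamma(\omega+n)/\Gamma(\omega)$. The constant $\eps\in(0,1)$ is fixed and arbitrarily small.

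\subsection{Zipf's Model}

\begin{assumption}[Zipf Law and Large Vocabulary]\label{as:zipf}
For a fixed $\alpha>1$, $\pi_j=j^{-\alpha}/\sum_{i\le d}i^{-\alpha}$. With $k:=T^{1/\alpha}$ and $\ell:=\log(d/k)$, we have $\eps\log T\le\ell\le\eps^{-1}\log T$.
\end{assumption}

This assumption is in force throughout. A sample of size $T$ contains on the order of $k$ distinct tokens, so most of the vocabulary is never observed. Tokens are sorted by frequency for the analysis only: the iteration \eqref{eq:sgd} commutes with relabelings.

The Hessian at the optimum is $H:=\diag(\pi)-\pi\pi^\top$. Its largest eigenvalue is at least $\pi_1(1-\pi_1)$, so gradient descent is locally unstable once the step exceeds a constant. Its spectrum decays like $j^{-\alpha}$, and $\omega$ is the bias exponent of \citet{colomban2026} at the boundary value $\beta=0$ of their source condition.

\section{Related Work}

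\paragraph{Learning-rate schedules.} WSD \citep{hu2024,haegele2024} and linear decay have been explained through worst-case convex bounds \citep{defazio2023,schaipp2025}. Such bounds apply to our problem. With a comparator that fits the most frequent tokens, they give $T^{-(\alpha-1)/(2\alpha-1)}$ up to logarithms, which is polynomially larger than the true risk. For power-law least squares, \citet{li2026} and \citet{bordelon2026} identify the condition $q>\alpha-1$ on the cooldown, which reappears here. They also find a hard phase in which the best schedule stays at an imposed stability cap and decays late. \citet{colomban2026} give exact equivalents for constant and WSD schedules.

\paragraph{Zipf data and cross-entropy.} \citet{kunstner2025} derive scaling laws for deterministic gradient and sign descent on a bigram model with the square loss. \citet{benhaim2026} treat these two methods with the cross-entropy, measuring the error relative to the initial loss. The softmax unigram model appears in the deterministic analysis of \citet{yadav2025}. \citet{tsiolis2026} study sequential learning and scaling laws for SGD in multiclass logistic regression with many classes. Large steps are known to help on separable logistic regression \citep{wu2024}, whereas our labels are noisy. We are not aware of an earlier exact equivalent for the risk of scheduled SGD in our setting, or of a proof that it matches the best estimator.

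\paragraph{Distribution estimation.} \citet{orlitsky2015} compare Good--Turing-type estimators with an oracle that knows $\pi$ up to a permutation, which is also our benchmark. \citet{falahatgar2017} analyze absolute discounting on power laws, and \citet{mourtada2026} gives high-probability bounds in relative entropy. These estimators are explicit functions of the counts, built to reserve mass for unseen tokens. Our Theorem~\ref{th:lower} follows the usual symmetry argument of this literature and the occupancy asymptotics of \citet{karlin1967}. The new fact is that SGD attains it.

\paragraph{Proof techniques.} We borrow the Moreau envelope as a potential for SGD from \citet{davis2019}, and the analysis of the last iterate over shrinking windows from \citet{shamir2013} and \citet{jain2019}. Lemma~\ref{lem:identity} is an analogue of the $H^{-1}$ gradient structure of nonlinear diffusions \citep{brezis1971}. Our bounds on the largest logits are in the spirit of backlog bounds for cup games \citep{dietz1987}.

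\section{Computation of the Risk}

We make two assumptions on the steps. The first asks them to decay fast enough at the end of the run. It does not require monotonicity, so a warmup is allowed.

\begin{assumption}[Cooldown]\label{as:cool}
We have $S\ge\eps\gamma T$ and, for a fixed $\rho\in(\omega,1)$,
\[
\eta_t\le\ell^{\omega/2}\Big(\frac{S_t}{\gamma T}\Big)^{\rho}\qquad\text{for all }0\le t<T.
\]
\end{assumption}

For the schedule \eqref{eq:wsd}, at least half of the $T-t$ remaining steps are at least $2^{-q}\gamma_t$, and $T-t\ge cT\eta_t^{1/q}$. Therefore
\begin{equation}\label{eq:wsdcool}
S\gtrsim\gamma T\qquad\text{and}\qquad\eta_t\lesssim\Big(\frac{S_t}{c\gamma T}\Big)^{q/(q+1)}.
\end{equation}
WSD thus satisfies Assumption~\ref{as:cool} for large $T$ whenever
\begin{equation}\label{eq:wsdrange}
q>\alpha-1\qquad\text{and}\qquad(\log d)^{-\omega/2}\le c\le1 .
\end{equation}
In particular, linear cooldowns are covered for $1<\alpha<2$.

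\begin{assumption}[Admissible Base Learning-Rate]\label{as:gamma}
We have $\eps\le\gamma\le(1-\eps)\log k$.
\end{assumption}

This takes the place of the stability condition of least squares. It lets the frequent logits oscillate widely. It only ensures that a token that overshoots is not then thrown below the level $\ell$.

\begin{theorem}\label{th:risk}
Under Assumptions~\ref{as:zipf}, \ref{as:cool} and~\ref{as:gamma}, let $N_j:=\sum_{t<T}\gamma_t\one\{y_t=j\}$. Then
\begin{equation}\label{eq:main}
\risk_T\sim\eqrisk_T:=\sum_{j=1}^d\pi_j\,\E(\ell-N_j)_+\asymp\ell^{1+\omega}(\gamma T)^{-\omega}.
\end{equation}
The convergence is uniform over all $d$, $\gamma$ and $(\eta_t)$ that satisfy the assumptions with given $(\alpha,\eps,\rho)$.
\end{theorem}

The formula has a simple reading. The unseen tokens share a mass of about $k/T$, while a token at the edge of the sample should have probability about $1/T$. Its logit must therefore rise by about $\log(d/k)=\ell$. Each occurrence raises it by the current step size, and the risk is the average height left to climb. The content of the theorem is that all other contributions are of lower order, although the loss fluctuates at order at least one before the cooldown.

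\paragraph{Flattened cross-entropies.} The main tool is the following identity. In the centered variable $z:=\theta-\log\pi$, with $\varphi(x):=e^x-1-x$, the excess loss is
\[
f(z)=\log\sum_j\pi_je^{z_j}-\ip\pi z=\min_{h\in\R}\sum_j\pi_j\varphi(z_j-h).
\]
For a time scale $s>0$, define
\[
\nu_j:=\frac1{1+s\pi_j},\quad\mu_j:=\nu_j\pi_j,\quad m_s:=\sum_j\mu_j,\quad
f_s(z):=\min_{h\in\R}\sum_j\mu_j\varphi(z_j-h),\quad G_s:=(I+sH)^{-1}.
\]
The weights $\mu_j$ are the frequencies softly capped at $1/s$. The minimum is reached at $h_s(z):=\log(\sum_j\mu_je^{z_j}/m_s)$, so $f_s(z)=m_sh_s(z)-\ip\mu z$ is convex, with $\nabla f_s(z)_j=\mu_j(e^{z_j-h_s(z)}-1)$.

\begin{lemma}\label{lem:identity}
For every $s>0$, $G_s=\diag(\nu)+s\mu\mu^\top/m_s$ and $G_sH=\diag(\mu)-\mu\mu^\top/m_s$. Moreover, for every $z$, with $p$ the corresponding prediction,
\begin{equation}\label{eq:identity}
G_s\nabla f(z)=\kappa_s(z)\,\nabla f_s(z),\qquad\kappa_s(z):=\ip\nu p/m_s>0 .
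\end{equation}
\end{lemma}

\begin{proof}
The first formula is the Sherman--Morrison identity, since $1-s\sum_j\pi_j\mu_j=m_s$. The second follows from $G_sH=(I-G_s)/s$. Let $g_j:=p_j/\pi_j$, which is proportional to $e^{z_j}$. Then $\nabla f(z)=p-\pi=Hg$ and $\ip\mu g/m_s=\kappa_s(z)$, so that $g_j=\kappa_s(z)e^{z_j-h_s(z)}$. Hence $(G_sHg)_j=\mu_j(g_j-\kappa_s(z))=\kappa_s(z)\nabla f_s(z)_j$.
\end{proof}

SGD on $f$ is therefore also SGD on the convex function $f_s$, in the metric $G_s$ and with steps $\gamma_t\kappa_s(z_t)$. In this metric the gradient noise has variance $\mathrm{Tr}(G_sH)\le m_s\lesssim s^{-\omega}$, instead of order one. We follow a Moreau envelope of $f_s$ during the cooldown and halve $s$ repeatedly until $f_s$ is close to $f$ (Appendices~\ref{app:envelope} and~\ref{app:cooldown}). The large steps that come earlier are controlled by pathwise estimates based on the conservation of $\sum_j\theta_{t,j}$ (Appendix~\ref{app:logits}).

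\section{Asymptotic Analysis}

We now express the risk in units of $\risk^*_T$, defined in \eqref{eq:rstar}. The proofs are in Appendices~\ref{app:lower} and~\ref{app:equivalents}.

\subsection{Constant Schedule}

A constant schedule violates Assumption~\ref{as:cool}, and no tuning repairs it.

\begin{theorem}\label{th:constant}
If $\eta_t=1$ for all $t$, then $\inf_{\gamma>0}\risk_T\gtrsim T^{-2\omega/(2+\omega)}$, which exceeds $\risk^*_T$ by a power of $T$.
\end{theorem}

\subsection{Schedules with a Cooldown}

There are two regimes. If $\gamma\ll\ell$, a token must be sampled many times to be learned, and only the sum of the steps matters.

\begin{theorem}\label{th:small}
Under the assumptions of Theorem~\ref{th:risk}, if $\gamma/\ell\to0$, and in particular for fixed $\gamma$,
\[
\risk_T\sim\frac{1}{\Gamma(2+\omega)}\Big(\frac{\ell T}{S}\Big)^{\omega}\risk^*_T .
\]
For WSD, $S\sim\gamma T\big(1-\frac{cq}{q+1}\big)$.
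\end{theorem}

If $\gamma$ is of order $\ell$, a few occurrences suffice, and their random times matter.

\begin{theorem}\label{th:large}
Under the assumptions of Theorem~\ref{th:risk}, suppose that $\gamma/\ell\to g\in(0,\infty)$ and that $\eta_t=\eta(t/T)$ for a fixed continuous function $\eta$. With $U_1,U_2,\dots$ i.i.d.\ uniform on $[0,1]$,
\begin{equation}\label{eq:psi}
\frac{\risk_T}{\risk^*_T}\to\Psi(g,\eta):=\sum_{n=0}^\infty\frac{(\omega)_n}{n!}\;\E\Big(1-g\sum_{i=1}^n\eta(U_i)\Big)_+ .
\end{equation}
For WSD with fixed $c$ and $g\ge1$,
\begin{equation}\label{eq:psiwsd}
\Psi=\sum_{n=0}^\infty\frac{(\omega)_n}{n!\,\Gamma(2+n/q)}\Big(\frac{c\,\Gamma(1+1/q)}{g^{1/q}}\Big)^n .
\end{equation}
For a linear cooldown, this is Kummer's function ${}_1F_1(\omega;2;c/g)$.
\end{theorem}

\subsection{Summary of the Equivalents}

Table~\ref{tab:summary} collects these results for linear cooldowns. Its last row is proved in the next section.

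\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Schedule}&\textbf{Base learning-rate}&$\risk_T/\risk^*_T$\\
\midrule
Constant&any&at least a power of $T$\\
WSD, fixed $c$&$\eps\le\gamma\ll\ell$&$\sim\Gamma(2+\omega)^{-1}\big(2\ell/((2-c)\gamma)\big)^{\omega}$\\
WSD, fixed $c$&$\gamma=g\ell$ admissible, $g\ge1$&$\to{}_1F_1(\omega;2;c/g)$\\
WSD, $c=1/\log\log d$&$\gamma=\frac12\log d$&$\to1$\\
\bottomrule
\end{tabular}
\caption{Risk relative to the best estimator, for $q=1$, $1<\alpha<2$ and $d^{\alpha/2+\eps}\le T\le d^{\alpha-\eps}$.}
\label{tab:summary}
\end{table}

\section{Optimal Learning-Rate}

\subsection{Optimal Risk}

An estimator is any map from the sample to a distribution on $\{1,\dots,d\}$. It may depend on $\alpha$, $d$ and $T$. To express that it does not know which tokens are frequent, we average its expected Kullback--Leibler loss over a uniformly random relabeling of the vocabulary. The risk of SGD is unchanged by this averaging.

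\begin{theorem}\label{th:lower}
Every estimator has risk at least $(1-o(1))\risk^*_T$.
\end{theorem}

\begin{theorem}[Statistical Optimality of SGD]\label{th:optimal}
Let $d^{\alpha/2+\eps}\le T\le d^{\alpha-\eps}$. Run SGD with $\gamma=\frac12\log d$ and a WSD schedule satisfying \eqref{eq:wsdrange} with $c\to0$, for instance $c=1/\log\log d$. Then
\[
\risk_T\sim\risk^*_T .
\]
\end{theorem}

The value $\frac12\log d$ is the midpoint of $\ell$ and $\log k$. It is large enough to learn a token from one occurrence, and small enough to be admissible. The first property cannot be dispensed with.

\begin{theorem}\label{th:necessary}
Consider arbitrary deterministic steps $\gamma_t\in[0,\gamma]$, where $\eps\le\gamma\le\ell$. Then $\risk_T\gtrsim(\ell/\gamma)^\omega\risk^*_T$. If $\gamma=g\ell$ for a fixed $g\in(0,1)$, then $\liminf\risk_T/\risk^*_T\ge1+\omega(1-g)$.
\end{theorem}

In particular, every schedule that respects the classical stability threshold is suboptimal by a factor of order at least $(\log T)^\omega$.

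\subsection{Cooldown Length and Learning-Rate Transfer}

For least squares, \citet{colomban2026} find that $c=1$ is best once $\gamma$ is tuned. Within the range of Assumption~\ref{as:gamma}, the cross-entropy reverses this conclusion. Each $N_j$ is nondecreasing in $\gamma$ and nonincreasing in $c$, so $\eqrisk_T$ favors the largest base learning-rate and the shortest cooldown allowed. For fixed $c$, the term $n=1$ of \eqref{eq:psi} is positive, and the optimal constant is missed.

Transfer between fixed cooldown lengths follows two rules. For $\gamma\ll\ell$, the risk is preserved by keeping the area $\gamma(1-\frac{cq}{q+1})$ constant. For $\gamma\ge\ell$, by \eqref{eq:psiwsd}, it is preserved by keeping $\gamma/c^q$ constant, which for $q=1$ is the slope of the cooldown.

Finally, the base learning-rate of Theorem~\ref{th:optimal} does not depend on the horizon. One constant-rate run can be branched at any horizon in the stated range, at a vanishing relative cost, and each branch is optimal to first order. This is the use for which WSD was proposed.

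\section{Analysis with One-Hot Features}

Suppose that each sample also has a context $x_t$, equal to $i$ with probability $\lambda_i$. Given $x_t=i$, the token follows the Zipf law $\pi$ under a ranking specific to $i$. We run SGD from zero on the linear softmax model with the one-hot encoding of $x_t$ as input. Step $t$ applies \eqref{eq:sgd} to row $x_t$ of the weight matrix, and $\risk_T$ is the $\lambda$-average of the risks of the rows. Let $N_{ij}$ be the sum of the steps at which context $i$ was followed by its token of rank $j$, and let $\ell_i:=\log(d/(\lambda_iT)^{1/\alpha})$.

\begin{theorem}\label{th:contexts}
Let $T\le d^{1/\eps}$, and use a WSD schedule satisfying \eqref{eq:wsdrange}. Suppose that, for every $i$, Assumptions~\ref{as:zipf} and~\ref{as:gamma} hold with $\lambda_iT$ in place of $T$. Then
\[
\risk_T\sim\sum_i\lambda_i\sum_j\pi_j\,\E(\ell_i-N_{ij})_+ .
\]
If $d^{\alpha/2+\eps}\le\lambda_iT\le d^{\alpha-\eps}$ for all $i$, $\gamma=\frac12\log d$ and $c\to0$, then $\risk_T\sim\sum_i\lambda_i\risk^*_{\lambda_iT}$. No estimator does better to first order when the rankings are independent and uniformly random.
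\end{theorem}

The frequencies of the contexts may span a factor $d^{\alpha/2-2\eps}$. In this range, nothing is gained to first order by adapting the learning-rate to each row.

\section{Limitations}

The model is convex and has one free logit per context and token. We use a batch size of one and require $\alpha>1$. Theorem~\ref{th:contexts} excludes contexts seen only a few times.

The optimal constant is reached only for $d^{\alpha/2+\eps}\le T\le d^{\alpha-\eps}$. For shorter horizons, Theorem~\ref{th:large} with $\gamma=\frac12\log k$ still gives the optimal order with an explicit constant. Reaching the constant one would require steps beyond Assumption~\ref{as:gamma}, and we do not know whether it is possible. Our comparison of cooldown lengths is likewise confined to admissible learning-rates. Horizons $T\gtrsim d^\alpha$ are not covered, and we do not claim that the exponent in Theorem~\ref{th:constant} is sharp.

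The leading term dominates by logarithmic factors only. The proof gives a relative error $O(1/\log\log T)$ in Theorem~\ref{th:risk}, which we have not optimized, so the equivalents need not be accurate at practical sizes.

\section{Conclusion}

For Zipf-distributed tokens, the last-iterate risk of SGD on the cross-entropy can be computed as precisely as for least squares, and the resulting prescription is different. The base learning-rate should be logarithmically large and can be independent of the horizon, and the cooldown should be short. With this schedule, a single pass of unregularized SGD matches the best smoothing of the counts to first order. Lemma~\ref{lem:identity} holds for every $\pi$ with full support, and may help to treat $\alpha\le1$ and minibatches.

\appendix

\section{Notations and Constants}

Constants depend only on $(\alpha,\eps,\rho)$, and on $q$ for WSD. They may change from line to line, and $T$ is large enough in terms of them. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(T^{-a})$ for every $a$. Polynomially many such events can be intersected, since our bounds on them are uniform. We set
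\[
b:=\log\ell,\qquad\tau:=\frac{\gamma T}{\ell},\qquad K:=\ell\tau^{-\omega},\qquad s_0:=\tau\Big(\frac{b^5}{\ell}\Big)^{1/\omega},\qquad J:=s_0^{1/\alpha},
\]
\[
\xi:=\frac{\rho-\omega}{128},\qquad B:=1+\frac1\omega+\frac2\xi,\qquad N_j(t):=\sum_{u<t}\gamma_u\one\{y_u=j\}.
\]
Here $K$ is the order of the risk. Some lemmas use only the following consequence of our assumptions:
\begin{equation}\label{eq:weak}
\eps\le\gamma\le\ell/\eps\qquad\text{and}\qquad S\ge\eps\gamma T .
\end{equation}
It implies $\eps T/\ell\le\tau\le T/\eps$, and hence
\begin{equation}\label{eq:sizes}
0\le\log(T/s_0)\lesssim b,\qquad k\ell^{-B}\le J\ell^{-2/\xi},\qquad\sum_{j>J}\pi_j\asymp\frac J{s_0}=s_0^{-\omega}=\frac K{b^5}.
\end{equation}
Splitting the sum defining $m_s$ at $j=s^{1/\alpha}$, and using that $m_s$ decreases in $s$, we get
\begin{equation}\label{eq:ms}
s_0^{-\omega}\lesssim m_s\lesssim s^{-\omega}\qquad\text{for }0<s\le s_0 .
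\end{equation}

Besides the Chernoff bounds, we use two standard results.
\begin{itemize}
\item \emph{Freedman's inequality} \citep{freedman1975}. If a martingale starts at $0$, has increments at most $a$ in absolute value, and has predictable quadratic variation at most $v$, then $\Prob(\max_t|M_t|\ge x)\le2\exp(-x^2/(2v+2ax))$.
\item \emph{Negative association} \citep{dubhashi1998}. The indicators $\one\{y_u=j\}$ are negatively associated, and so are the sums $(N_j(t))_j$. Thus $\E\prod_j\psi_j(N_j(t))\le\prod_j\E\psi_j(N_j(t))$ for nonnegative nonincreasing $\psi_j$. Bernstein's upper-tail bound therefore holds for $\sum_j\psi_j(N_j(t))$ as if its terms were independent.
\end{itemize}

\section{Proofs}

\subsection{Preliminary Estimates on the Sample}

Cut $\{0,\dots,T-1\}$ into consecutive \emph{blocks} of $W:=\lceil T\ell^{-\alpha(B+3)}\rceil$ steps, the last one possibly shorter.

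\begin{lemma}\label{lem:occupancy}
W.o.p., the sample contains at most $Ck$ distinct tokens, and each block contains at most $Ck\ell^{-B-3}$ distinct tokens. We call this event $\mathcal E$.
\end{lemma}

\begin{proof}
Among $n$ samples, the number of distinct tokens is at most $n^{1/\alpha}$ plus the number of samples of rank larger than $n^{1/\alpha}$. The latter is binomial with mean $O(n^{1/\alpha})$. Apply the Chernoff bound with $n=T$ and $n=W$.
\end{proof}

\begin{lemma}\label{lem:deficit}
Assume \eqref{eq:weak}. Then $\eqrisk_T\asymp K$. Let $t\le T$ be a deterministic time with $S_t\le S/2$, and set $D_j:=(\ell-N_j(t))_+$. Then
\begin{equation}\label{eq:unlearned}
\Prob(N_j(t)<\ell+1)\le Ce^{-\tau\pi_j/C}\qquad\text{for all }j,
\end{equation}
and w.o.p.
\begin{equation}\label{eq:deficit}
D_j=0\ \text{ for }j\le J,\qquad\sum_j\pi_jD_j\le\eqrisk_T+CK\Big(\frac{S_t}{\gamma T}+\frac1\ell\Big),\qquad\sum_j\pi_j^2D_j\lesssim\frac K\tau .
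\end{equation}
\end{lemma}

\begin{proof}
The variable $N_j(t)$ is a sum of independent terms in $[0,\gamma]$, with mean at least $\eps\ell\tau\pi_j/2$. If $\tau\pi_j\ge8/\eps$, this mean exceeds $2(\ell+1)$, and the Chernoff bound gives \eqref{eq:unlearned} because $\ell/\gamma\ge\eps$. Otherwise \eqref{eq:unlearned} is trivial. By comparison with an integral,
\begin{equation}\label{eq:sum}
\sum_j\pi_j\big(1+\tau\pi_j+|\log(\tau\pi_j)|\big)e^{-\tau\pi_j/C}\lesssim\tau^{-\omega}.
\end{equation}
Hence $\E\sum_j\pi_j(1+\tau\pi_j)D_j\lesssim K$, and the case $t=T$ gives $\eqrisk_T\lesssim K$. Conversely, Jensen's inequality and $S\le\ell\tau$ give $\eqrisk_T\ge\ell\sum_j\pi_j(1-\tau\pi_j)_+\gtrsim K$.

Next, $D_j-(\ell-N_j)_+\le\one\{N_j(t)<\ell\}(N_j-N_j(t))$, and the two factors are independent. By \eqref{eq:unlearned} and \eqref{eq:sum},
\[
\E\sum_j\pi_jD_j\le\eqrisk_T+CS_t\tau^{-1-\omega}=\eqrisk_T+CKS_t/(\gamma T).
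\]
For $j\le J$ we have $\tau\pi_j\gtrsim(\ell/b^5)^{1/\omega}$, which grows faster than $\log T$. So all these $D_j$ vanish w.o.p. For $j>J$ we have $\tau\pi_j\le\ell^{1/\omega}$, so $\pi_jD_j$ and $\tau\pi_j^2D_j$ are nonincreasing functions of $N_j(t)$ with values in $[0,\ell^{1+2/\omega}/\tau]$. By Bernstein's inequality, each of the two sums over $j>J$ exceeds its mean by $K/\ell$ with probability at most $\exp(-\tau^{1/\alpha}\ell^{-C})$.
\end{proof}

\subsection{Pathwise Bounds on the Logits}\label{app:logits}

This subsection is deterministic and uses Assumption~\ref{as:gamma}. The update preserves $\sum_j\theta_{t,j}=0$. By Jensen's inequality, $Z_t:=\sum_je^{\theta_{t,j}}\ge d$. Let $a_t:=\gamma_t/Z_t$, so that $\gamma_tp_{t,j}=a_te^{\theta_{t,j}}$, and let $A_t:=\sum_{u<t}a_u$. From $e^x\ge1+x$,
\begin{equation}\label{eq:push}
y_t\ne j\quad\Longrightarrow\quad e^{-\theta_{t+1,j}}\ge e^{-\theta_{t,j}}+a_t .
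\end{equation}
In particular, a logit can increase only when its token is sampled. If $\gamma_tp_{t,j}>1$, then $\theta_{t,j}>\log(d/\gamma)$. Assumption~\ref{as:gamma} therefore gives
\begin{equation}\label{eq:overshoot}
\gamma_tp_{t,j}>1\quad\Longrightarrow\quad\theta_{t,j}-\gamma_tp_{t,j}\ge\ell+\tfrac\eps2\log k .
\end{equation}
By induction on $t$, using $e^x\le1+2x$ on $[0,1]$ when $\gamma_tp_{t,j}\le1$ and \eqref{eq:overshoot} otherwise,
\begin{equation}\label{eq:clock}
e^{-\theta_{t,j}}\le e^{-N_j(t)}+e^{-\ell}+2A_t .
\end{equation}

For upper bounds, we track the mass above a level $h$:
\[
\Phi_h(t):=\sum_j(\theta_{t,j}-h)_+,\qquad\Phi^*_h:=\max_{t\le T}\Phi_h(t).
\]
Split a step into the subtraction of $\gamma_tp_t$ and the addition of $\gamma_te_{y_t}$. The first part lowers $\Phi_h$ by $\gamma_tp_{t,j}$ for each $j$ that remains at or above $h$, and raises no term. The second part raises $\Phi_h$ by at most $\gamma_t$. Hence
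\begin{equation}\label{eq:phistep}
\Phi_h(t+1)-\Phi_h(t)\le\gamma_t\sum_jp_{t,j}\,\one\{\theta_{t,j}-\gamma_tp_{t,j}<h\}.
\end{equation}

\begin{lemma}\label{lem:crude}
For every sample, $\max_{t,j}|\theta_{t,j}|\lesssim\ell^2$. Consequently $\KL(\pi\,\|\,p_T)\lesssim\ell^2$.
\end{lemma}

\begin{proof}
The lower bound on $\theta_{t,j}$ follows from \eqref{eq:clock} and $A_T\le\gamma T/d$. For the upper bound, let $\Delta:=\gamma+\log(\gamma Td)\lesssim\ell$ and $h\ge0$. If $\max_j\theta_{t,j}\ge h+\Delta$, the right-hand side of \eqref{eq:phistep} is at most $\gamma de^{\gamma-\Delta}=1/T$. Otherwise it is at most $\gamma$, and
\[
\Phi_h(t)\le\Delta\cdot\#\{j:\theta_{t,j}>h\}\le\tfrac12\Phi_{h-2\Delta}(t).
\]
This second case holds at $t=0$. Going back to the last time at which it held, we obtain $\Phi^*_h\le\frac12\Phi^*_{h-2\Delta}+\gamma+1$. Since $\Phi^*_0\le\gamma T$, iterating $n=\lceil\log_2T\rceil$ times gives $\Phi^*_{2n\Delta}\le3\gamma+2$. Thus $\theta_{t,j}\le2n\Delta+3\gamma+2\lesssim\ell^2$. Finally, $\KL(\pi\,\|\,p_T)\le\log d+2\max_j|\theta_{T,j}|$.
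\end{proof}

\begin{lemma}\label{lem:logits}
There is a deterministic level $\bar h\in[\ell,\ell+Cb^2]$ such that, on $\mathcal E$, for all $t\le T$ and all $j$,
\begin{equation}\label{eq:logits}
\theta_{t,j}\ge\ell-(\ell-N_j(t))_+-Cb\qquad\text{and}\qquad\Phi_{\bar h}(t)\le J\ell^{-2/\xi}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Lower bound.} At least $d/2$ tokens are never sampled. By \eqref{eq:push}, their final logits are at most $-\log(1+A_T)$. The other logits sum to at most $Ck\ell^2$ by Lemma~\ref{lem:crude}, and the total is zero. Hence $\log(1+A_T)\lesssim\ell^2k/d=o(1)$, so $A_T\lesssim\ell^2e^{-\ell}$. Insert this in \eqref{eq:clock}.

\emph{Upper bound.} Fix $h\in[\ell,\ell+\frac\eps2\log k]$. By \eqref{eq:overshoot}, a token counted in \eqref{eq:phistep} has $\gamma_tp_{t,j}\le1$, hence $\theta_{t,j}\le h+1$. At most $Ck$ logits are positive, and $d\le ke^h$. Therefore
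\begin{equation}\label{eq:phislow}
\Phi_h(t+1)-\Phi_h(t)\le a_t(d+Cke^{h+1})\lesssim ke^ha_t .
\end{equation}
Let $\Delta:=(\alpha(B+3)+B+1)b$. Call a block \emph{fast} if the sum of $a_t$ over it is at least $e^{-h-\Delta}$, and \emph{slow} otherwise. We make three observations.
\begin{enumerate}
\item There are at most $\ell^{\alpha(B+3)}+1$ blocks. By \eqref{eq:phislow}, any collection of slow blocks raises $\Phi_h$ by at most $Ck\ell^{-B-1}$ in total.
\item The tokens sampled in a given block contribute at most $Ck\ell^{-B-1}$ to $\Phi_h$ at any time, by Lemmas~\ref{lem:occupancy} and~\ref{lem:crude}. The other logits do not increase during that block. So $\Phi_h$ rises by at most $Ck\ell^{-B-1}$ within a block.
\item At the end of a fast block, every token not sampled in it has a logit at most $h+\Delta$, by \eqref{eq:push}. At that time, $\Phi_h\le\Delta\cdot\#\{j:\theta_j>h\}+Ck\ell^{-B-1}\le\frac12\Phi^*_{h-2\Delta}+Ck\ell^{-B-1}$.
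\end{enumerate}
Given any time, go back to the end of the last completed fast block, or to time $0$ if there is none. The three observations yield
\[
\Phi^*_h\le\tfrac12\Phi^*_{h-2\Delta}+Ck\ell^{-B-1}.
\]
Start from $\Phi^*_\ell\lesssim k\ell^2$ and iterate $n=\lceil(B+3)\log_2\ell\rceil$ times. The levels used are at most $\bar h:=\ell+2n\Delta\le\ell+Cb^2$, so they lie in the allowed interval. We obtain $\Phi^*_{\bar h}\le Ck\ell^{-B-1}\le k\ell^{-B}$, and conclude with \eqref{eq:sizes}.
\end{proof}

\subsection{A Potential at Each Time Scale}\label{app:envelope}

Write $\|v\|_s^2:=\ip v{G_sv}$, $z_t:=\theta_t-\log\pi$, and
\[
V_s(z):=\min_{x\in\R^d}\Big\{f_s(x)+\frac{\|z-x\|_s^2}{2s}\Big\}\ge0 .
\]
With $x$ the unique minimizer, set
\[
Q_s(z):=\frac{\|z-x\|_s^2}s\le2V_s(z),\qquad w_s(z):=\frac{G_s(z-x)}s,\qquad r_j:=e^{x_j-h_s(x)}-1,\qquad\bar r:=\ip\pi r .
\]
Optimality of $x$ gives $w_s(z)=\nabla f_s(x)=(\mu_jr_j)_j$. Since $\ip\mu r=0$, Lemma~\ref{lem:identity} shows that this vector equals $G_sHr$. Hence $z-x=sHr$, that is,
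\begin{equation}\label{eq:prox}
x_j=z_j-s\pi_j(r_j-\bar r).
\end{equation}
From $sHG_sH=H-G_sH$ we get $Q_s(z)=\sum_j\pi_j(r_j-\bar r)^2-\sum_j\mu_jr_j^2$. Using $\sum_j\mu_jr_j^2=\sum_j\mu_j(r_j-\bar r)^2-m_s\bar r^2$ and $\pi_j-\mu_j=s\mu_j\pi_j$, this becomes
\begin{equation}\label{eq:Q}
Q_s(z)=s\sum_j\mu_j\pi_j(r_j-\bar r)^2+m_s\bar r^2 .
\end{equation}

\begin{lemma}\label{lem:step}
Fix $s>0$. Let $\kappa_t:=\kappa_s(z_t)$, $Q_t:=Q_s(z_t)$, $\chi_t:=\ip{w_s(z_t)}{e_{y_t}-\pi}$ and $\bar\theta_t:=\ip\mu{\theta_t}/m_s$. Then
\begin{align}
V_s(z_{t+1})&\le V_s(z_t)-\frac{\gamma_t\kappa_tQ_t}s+\gamma_t\chi_t+\frac{C\gamma_t^2}s(\nu_{y_t}+m_s\kappa_t),\label{eq:descent}\\
\gamma_t\kappa_t&=\frac{\gamma_t\nu_{y_t}}{m_s}+s(\bar\theta_{t+1}-\bar\theta_t).\label{eq:telescope}
\end{align}
Given the past, $\chi_t$ has mean zero and variance at most $Q_t/s^2$, and $\chi_t^2\le4Q_t/s$. Finally, $f(z)\le(1+s)^2V_s(z)$ for every $z$.
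\end{lemma}

\begin{proof}
Let $v:=e_{y_t}-p_t$ and $w:=w_s(z_t)$, and let $x$ be the minimizer for $z_t$. Using the same $x$ for $z_{t+1}=z_t+\gamma_tv$,
\[
V_s(z_{t+1})\le V_s(z_t)-\gamma_t\ip w{\nabla f(z_t)}+\gamma_t\chi_t+\frac{\gamma_t^2\|v\|_s^2}{2s}.
\]
By \eqref{eq:identity} and the convexity of $f_s$,
\[
s\ip w{\nabla f(z_t)}=\kappa_t\ip{z_t-x}{\nabla f_s(z_t)}\ge\kappa_t\ip{z_t-x}{\nabla f_s(x)}=\kappa_tQ_t .
\]
The coordinates of $v$ sum to zero and $s\mu_j=1-\nu_j$. So $s\ip\mu v=-\ip\nu v=m_s\kappa_t-\nu_{y_t}$, which is \eqref{eq:telescope}. With Lemma~\ref{lem:identity}, it also gives
\[
\|v\|_s^2=\sum_j\nu_jv_j^2+\frac{\ip\nu v^2}{sm_s}.
\]
Both $\sum_j\nu_jv_j^2$ and $\ip\nu v^2$ are at most $\nu_{y_t}+m_s\kappa_t$, because $|v_j|\le1$ and $|\ip\nu v|\le1$. If $s\ge1$, then $sm_s\ge s\mu_1\gtrsim1$. If $s<1$, then $\|v\|_s^2\le2\le4\nu_{y_t}$. This proves \eqref{eq:descent}.

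The conditional variance of $\chi_t$ is $\ip w{Hw}$, and $|\chi_t|\le2\|w\|$. Both bounds follow from $\|w\|^2+s\ip w{Hw}=\ip w{G_s^{-1}w}=Q_t/s$.

For the last claim, $f$ is nonnegative with a $1$-Lipschitz gradient, so $\|\nabla f\|^2\le2f$. For all $x$ and $z$, Young's inequality then gives
\[
f(z)\le f(x)+\|\nabla f(x)\|\|z-x\|+\tfrac12\|z-x\|^2\le(1+s)\Big(f(x)+\frac{\|z-x\|^2}{2s}\Big).
\]
Conclude with $f\le(1+s)f_s$ and $I\preceq(1+s)G_s$.
\end{proof}

The factor $\kappa_t$ can be very small at a given step. The identity \eqref{eq:telescope} will show that it is of order one on average.

\subsection{The Cooldown (Theorem~\ref{th:risk}, Upper Bound)}\label{app:cooldown}

\paragraph{Scales and windows.} Let $s_n:=2^{-n}s_0$, and let $n_*\lesssim\ell$ be the first index with $s_{n_*}\le1/\ell$. For $0\le n\le n_*$, define the deterministic quantities
\[
b_n:=2^{\xi n}b,\qquad\sigma_n:=s_nb_n^7,\qquad t_n:=\min\{t:S_t\le\sigma_n\},\qquad t_{-1}:=t_0 .
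\]
We have $2^n\le2\ell s_0$, $b_n\le T^{2\xi}$ and $\sigma_0\le\tau=\gamma T/\ell$. By Assumption~\ref{as:cool}, $\gamma_t/S_t=o(1)$ uniformly over the times with $S_t\ge1/(2\ell)$. Hence $S_{t_n}\sim\sigma_n$, uniformly in $n$. Since $\sigma_{n+1}/\sigma_n=2^{7\xi-1}\in[\frac12,\frac23]$,
\begin{equation}\label{eq:windows}
S_{t_{n-1}}\le2\sigma_n\quad(n\le n_*),\qquad S_{t_n}-S_{t_{n+1}}\ge\sigma_n/4\quad(n<n_*).
\end{equation}
For $t\ge t_{n-1}$, Assumption~\ref{as:cool} and $\gamma\lesssim\ell$ give $\gamma_t\lesssim\ell^{1+\omega/2}(b^{5/\omega}\ell^{-1-1/\omega}2^{-n}b_n^7)^\rho$. As $\rho(1+1/\omega)>1+\omega$, we obtain
\begin{equation}\label{eq:gammabar}
\gamma_t\le\bar\gamma_n:=\ell^{-\omega/2}2^{-\rho n}b_n^7\le1\qquad\text{for }t\ge t_{n-1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:tiny}
\frac{\bar\gamma_n}{s_ns_0^{-\omega}}\le b_n^7\,\frac{(2\ell s_0)^{1-\rho}}{s_0^{1-\omega}}\le b_n^7\,T^{-(\rho-\omega)/2}.
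\end{equation}

From now on, $D_j:=(\ell-N_j(t_0))_+$. We work on the intersection of $\mathcal E$ with the event \eqref{eq:deficit} for $t=t_0$. Since $S_{t_0}\le\gamma T/\ell$, Lemmas~\ref{lem:deficit} and~\ref{lem:logits} give
\begin{equation}\label{eq:floor}
\sum_j\pi_jD_j\le\eqrisk_T+\frac{CK}\ell\lesssim K,\qquad\theta_{t,j}\ge\ell-D_j-Cb\quad\text{for all }t\ge t_0 .
\end{equation}
Fix a constant $C_1$ such that $\eqrisk_T\le(C_1-1)K$.

\begin{lemma}[Initial Value]\label{lem:initial}
$V_{s_0}(z_{t_0})\le\eqrisk_T+CK/b$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_{t_0}$, $z=z_{t_0}$ and $h:=\bar h+\log T$. Take $x_j:=h$ for $j\le J$, and $x_j:=\min\{\theta_j,\bar h\}-\log\pi_j$ for $j>J$. Since $\mu_j\le\pi_j$ and $0\le\varphi(u)\le e^u-u$,
\[
f_{s_0}(x)\le e^{-h}\sum_{j>J}e^{\min\{\theta_j,\bar h\}}+\sum_{j>J}\pi_j\big(\bar h-\min\{\theta_j,\bar h\}+\log(T\pi_j)\big).
\]
The first term is at most $e^{-h}(d+Cke^{\bar h})\lesssim k/T\lesssim K/\ell$. By \eqref{eq:floor} and \eqref{eq:sizes}, the bracket in the second term is at most $D_j+Cb^2$. Hence $f_{s_0}(x)\le\eqrisk_T+CK/b^3$.

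For $j>J$, $|z_j-x_j|=(\theta_j-\bar h)_+$. For $j\le J$ we have $D_j=0$, so
\[
|z_j-x_j|=|\theta_j-\bar h-\log(T\pi_j)|\le(\theta_j-\bar h)_++Cb^2+\alpha\log(J/j).
\]
Lemmas~\ref{lem:crude} and~\ref{lem:logits} give $\sum_j(\theta_j-\bar h)_+^2\lesssim J$. Thus $\|z-x\|_{s_0}^2\le\|z-x\|^2\lesssim Jb^4$, and $Jb^4/s_0=K/b$.
\end{proof}

\begin{lemma}[Evolution at a Fixed Scale]\label{lem:fixed}
W.o.p., the following holds for all $n\le n_*$, with the notation of Lemma~\ref{lem:step} for $s=s_n$.
\begin{enumerate}
\item If $n<n_*$, then $\sum_{t_n\le t<t_{n+1}}\gamma_t\kappa_t\ge\sigma_n/10$.
\item If $t_{n-1}\le u\le u'\le T$ and $V_s(z_u)\le(C_1-\frac12)K$, then
\[
V_s(z_{u'})+\frac1s\sum_{u\le t<u'}\gamma_t\kappa_tQ_t\le V_s(z_u)+\delta_n,\qquad\delta_n:=CK\big(\ell^{-\omega/2}b_n^{14}2^{-(\rho-\omega)n}+\ell^{-2}\big).
\]
\end{enumerate}
Moreover, $\sum_{n\le n_*}\delta_n\lesssim K/b$.
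\end{lemma}

\begin{proof}
The last claim follows from $14\xi<\rho-\omega$ and $n_*\lesssim\ell$.

\emph{The mean logit.} We first show that $|\bar\theta_t-\ell|\lesssim b_n^5$ for $t\ge t_0$. By \eqref{eq:floor} and \eqref{eq:ms}, $\bar\theta_t\ge\ell-Cb-CK/m_s\ge\ell-Cb^5$. For the upper bound, if $2^{\xi n}\ge\ell^2$, Lemma~\ref{lem:crude} gives $\bar\theta_t\lesssim b_n$. Otherwise $sm_s\gtrsim2^{-n}J\ge J\ell^{-2/\xi}$. Since $\mu_j\le1/s$, \eqref{eq:logits} then gives $\bar\theta_t\le\bar h+\Phi_{\bar h}(t)/(sm_s)\le\ell+Cb^2$.

\emph{The time change.} For $t\ge t_{n-1}$, the variables $\gamma_t\nu_{y_t}$ are independent, lie in $[0,\bar\gamma_n]$, and have mean $\gamma_tm_s$. By \eqref{eq:ms} and \eqref{eq:tiny}, $m_s\sigma_n/\bar\gamma_n\gtrsim T^{(\rho-\omega)/2}$. The Chernoff bounds and \eqref{eq:windows} give, w.o.p.,
\[
\sum_{t\ge t_{n-1}}\gamma_t\nu_{y_t}\le4m_s\sigma_n,\qquad\sum_{t_n\le t<t_{n+1}}\gamma_t\nu_{y_t}\ge\frac{m_s\sigma_n}8\quad(n<n_*).
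\]
When \eqref{eq:telescope} is summed over an interval of times after $t_0$, its last term contributes $O(s_nb_n^5)=O(\sigma_n/b^2)$. This proves item~1, and also $\sum_{t\ge t_{n-1}}\gamma_t\kappa_t\le5\sigma_n$.

\emph{The second-order terms.} By \eqref{eq:ms}, $m_s\lesssim2^{\omega n}K$. Therefore
\[
\sum_{t\ge t_{n-1}}\frac{\gamma_t^2}s(\nu_{y_t}+m_s\kappa_t)\le9\bar\gamma_nb_n^7m_s\lesssim K\ell^{-\omega/2}b_n^{14}2^{-(\rho-\omega)n}.
\]

\emph{The martingale.} Consider the martingale with increments $\gamma_t\chi_t\one\{V_s(z_t)\le C_1K\}$ for $t\ge t_{n-1}$. It is defined on the whole probability space. By Lemma~\ref{lem:step} and $Q_s\le2V_s$, its predictable quadratic variation is $O(\bar\gamma_n\sigma_nK/s_n^2)$, and its squared increments are $O(\bar\gamma_n^2K/s_n)$. By \eqref{eq:gammabar}, \eqref{eq:tiny} and $s_0^{-\omega}\le K$, both are at most
\[
CK^2b_n^{14}T^{-(\rho-\omega)/2}\le CK^2T^{-(\rho-\omega)/4}.
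\]
By Freedman's inequality, this martingale stays in $[-K/\ell^2,K/\ell^2]$ w.o.p.

Item~2 now follows by induction on $u'$. If it holds at all times in $[u,u')$, then $V_s\le C_1K$ at these times, because $\delta_n\le K/2$. The indicators thus equal one, and summing \eqref{eq:descent} over $[u,u')$ gives the claim at $u'$.
\end{proof}

\begin{lemma}[Change of Scale]\label{lem:switch}
Let $n<n_*$ and $t\ge t_0$. If $V_{s_n}(z_t)\le C_1K$ and $Q_{s_n}(z_t)\le Kb_n^{-6}$, then
\[
V_{s_{n+1}}(z_t)\le V_{s_n}(z_t)+\delta'_n,\qquad\delta'_n:=CK\Big(\frac1{b_n}+\frac{s_n}\tau\Big).
\]
Moreover, $\sum_n\delta'_n\lesssim K/b$.
\end{lemma}

\begin{proof}
The last claim is immediate from the definitions of $b_n$ and $s_0$. Write $s=s_n$, $z=z_t$, $Q=Q_s(z)$ and $h=h_s(x)$, with $x$ and $r$ as in Appendix~\ref{app:envelope}. By \eqref{eq:Q} and \eqref{eq:ms}, $\bar r^2\le Q/m_s\lesssim1/b$. In particular, $|\bar r|\le\frac14$.

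\emph{An upper bound on $h$.} For $J<j\le2J$, we have $s\pi_j\le1$ and $\mu_j\asymp\pi_j\asymp1/s_0$. As $r_j\ge-1$, \eqref{eq:prox} gives $x_j\le z_j+2$. Using $\varphi(u)\ge-1-u$,
\[
h\le x_j+1+\varphi(x_j-h)\le\bar h+(\theta_{t,j}-\bar h)_++\log s_0+C+Cs_0\mu_j\varphi(x_j-h).
\]
Average over these $j$, and use \eqref{eq:logits}, $f_s(x)\le C_1K$ and $s_0K/J=b^5$. We obtain
\begin{equation}\label{eq:level}
h\le\ell+\log s_0+Cb^5 .
\end{equation}

\emph{A bound for each token.} We claim that, for every $j$,
\begin{equation}\label{eq:token}
\varphi(x_j-h)\le D_j+2\bar r^2+Cb_n^5(1+s\pi_j)(r_j-\bar r)^2 .
\end{equation}
If $r_j\ge-\frac12$, then $\varphi(x_j-h)=r_j-\log(1+r_j)\le r_j^2\le2\bar r^2+2(r_j-\bar r)^2$. If $r_j<-\frac12$, then $x_j<h$ and $r_j-\bar r\le-\frac14$. So $x_j\ge z_j$ by \eqref{eq:prox}. By \eqref{eq:level} and \eqref{eq:floor},
\[
\varphi(x_j-h)\le h-z_j\le D_j+Cb^5+n\log2+\log(s\pi_j)\le D_j+Cb_n^5(1+s\pi_j).
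\]
Since $(r_j-\bar r)^2\ge\frac1{16}$ in this case, \eqref{eq:token} follows.

\emph{Halving $s$.} Replacing $s$ by $s/2$ increases the weight $\mu_j$ by at most $s\mu_j^2$. Note that $s\mu_j^2\le s\pi_j^2$, $s\mu_j^2\le\mu_j$ and $s\mu_j^2(1+s\pi_j)=s\mu_j\pi_j$. We use the same $h$ in the definition of $f_{s/2}(x)$. Then \eqref{eq:token}, \eqref{eq:deficit} and \eqref{eq:Q} give
\[
f_{s/2}(x)-f_s(x)\le s\sum_j\pi_j^2D_j+2m_s\bar r^2+Cb_n^5s\sum_j\mu_j\pi_j(r_j-\bar r)^2\lesssim\frac{Ks}\tau+b_n^5Q .
\]
Finally, $G_{s/2}\preceq2G_s$, so $V_{s/2}(z)\le f_{s/2}(x)+2Q$. Since $f_s(x)\le V_s(z)$ and $Q\le Kb_n^{-6}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:risk}]
We work on the intersection of the events above, which holds w.o.p. We construct times $u_n\in[t_{n-1},t_n]$, for $0\le n\le n_*$, such that
\begin{equation}\label{eq:induction}
V_{s_n}(z_{u_n})\le V_{s_0}(z_{t_0})+\sum_{i<n}(\delta_i+\delta'_i).
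\end{equation}
By the three lemmas, the right-hand side is at most $\eqrisk_T+CK/b\le(C_1-\frac12)K$ for every $n$.

Take $u_0:=t_0$. Suppose that $u_n$ is constructed and $n<n_*$. Item~2 of Lemma~\ref{lem:fixed} applies with $u=u_n$. If we had $Q_{s_n}(z_t)>Kb_n^{-6}$ for every $t\in[t_n,t_{n+1})$, items~1 and~2 would give
\[
0\le V_{s_n}(z_{t_{n+1}})\le C_1K-\frac{Kb_n^{-6}}{s_n}\cdot\frac{\sigma_n}{10}=K\Big(C_1-\frac{b_n}{10}\Big)<0 .
\]
So there is $u_{n+1}\in[t_n,t_{n+1})$ with $Q_{s_n}(z_{u_{n+1}})\le Kb_n^{-6}$. At this time, $V_{s_n}(z_{u_{n+1}})\le V_{s_n}(z_{u_n})+\delta_n\le C_1K$. Lemma~\ref{lem:switch} then gives \eqref{eq:induction} for $n+1$.

Apply Lemma~\ref{lem:fixed} once more, from $u_{n_*}$ to $T$, and then the last claim of Lemma~\ref{lem:step}:
\[
\KL(\pi\,\|\,p_T)=f(z_T)\le(1+1/\ell)^2V_{s_{n_*}}(z_T)\le\eqrisk_T+CK/b .
\]
By Lemma~\ref{lem:crude}, the complementary event contributes $O(T^{-2})$ to the expectation. As $\eqrisk_T\asymp K$, we conclude that $\risk_T\le(1+C/b)\eqrisk_T$.
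\end{proof}

\subsection{Lower Bounds}\label{app:lower}

On $\mathcal E$, let $p$ be a distribution that gives the same probability $p_\circ$ to all unseen tokens. Let $\mathcal J$ be a set of tokens on which $p_j\le p_\circ e^{N_j}$. We claim that, for every $R\ge T^{-\omega}$,
\begin{equation}\label{eq:lowerdet}
\KL(\pi\,\|\,p)\ge\min\Big\{R,\ \sum_{j\in\mathcal J}\pi_j\Big(\log\frac{\pi_jd}{16eR}-N_j\Big)\Big\}.
\end{equation}
Write $\KL(\pi\,\|\,p)=\sum_j\pi_j\varphi(\log(p_j/\pi_j))$. The $j$-th term is nonnegative, at least $p_j/2-\pi_j$, and at least $\pi_j(\log(\pi_j/p_j)-1)$. On $\mathcal E$, at least $d/4$ tokens of rank larger than $d/2$ are unseen, and their total frequency is $O(d^{1-\alpha})=o(T^{-\omega})$. If $\KL(\pi\,\|\,p)\le R$, summing the second bound over these tokens gives $p_\circ\le16R/d$. Summing the third bound over $\mathcal J$ then gives \eqref{eq:lowerdet}.

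\begin{lemma}\label{lem:lower}
Let $N_j$ and $\eqrisk_T$ be defined by a schedule satisfying \eqref{eq:weak}. Let $p$ be an estimator which, on $\mathcal E$, gives the same probability $p_\circ$ to all unseen tokens and satisfies $p_j\le p_\circ e^{N_j}$ whenever $N_j<\ell$. Then $\E\,\KL(\pi\,\|\,p)\ge(1-Cb/\ell)\eqrisk_T$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:lowerdet} with $R=\ell K$ and $\mathcal J=\{j:N_j<\ell\}$. Since $d=ke^\ell$ and $k\gtrsim\tau^{1/\alpha}$, the logarithm is at least $\ell+\log(\tau\pi_j)-Cb$. The sum is therefore at least $X-Y$, where
\[
X:=\sum_j\pi_j(\ell-N_j)_+,\qquad Y:=\sum_j\pi_j\one\{N_j<\ell\}\big(Cb+|\log(\tau\pi_j)|\big).
\]
By Lemma~\ref{lem:deficit} with $t=T$, we have $X\le R$ w.o.p., so $\KL(\pi\,\|\,p)\ge X-Y$ w.o.p. Moreover $X\le\ell$ always, $\E X=\eqrisk_T\asymp K$, and $\E Y\lesssim b\tau^{-\omega}=bK/\ell$ by \eqref{eq:unlearned} and \eqref{eq:sum}.
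\end{proof}

\begin{lemma}\label{lem:ceiling}
For any steps $\gamma_t\in[0,d/2]$, on $\mathcal E$, SGD gives the same probability $p_\circ$ to all unseen tokens, and $p_{T,j}\le p_\circ e^{N_j}$ for all $j$.
\end{lemma}

\begin{proof}
The tokens that are never sampled have equal logits at all times, and there are at least $d/2$ of them. Let $i$ be one of them, so that $\gamma_tp_{t,i}\le1$. The gap $\Delta_t:=\theta_{t,j}-\theta_{t,i}$ satisfies
\[
\Delta_{t+1}=\Delta_t-\gamma_tp_{t,i}(e^{\Delta_t}-1)+\gamma_t\one\{y_t=j\}\le(\Delta_t)_++\gamma_t\one\{y_t=j\},
\]
where we used $\Delta_t+1-e^{\Delta_t}\le0$ when $\Delta_t<0$. Hence $\Delta_T\le N_j$.
\end{proof}

These two lemmas give $\risk_T\ge(1-Cb/\ell)\eqrisk_T$, which completes the proof of Theorem~\ref{th:risk}.

\begin{proof}[Proof of Theorem~\ref{th:constant}]
Condition on $\theta_{T-1}$. The outcomes $y_{T-1}=1$ and $y_{T-1}=2$ lead to values of $\log(p_{T,1}/p_{T,2})$ that differ by $2\gamma$. So, with probability at least $\pi_2$, we have $|\log(p_{T,j}/\pi_j)|\ge\gamma/2$ for some $j\in\{1,2\}$. Hence $\risk_T\gtrsim\min\{\gamma,1\}^2$, which settles the case $\gamma\ge T^{-\omega/(2+\omega)}$.

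Otherwise $S\le\bar S:=T^{2/(2+\omega)}$. By Lemma~\ref{lem:ceiling}, we may apply \eqref{eq:lowerdet} with $R=\bar S^{-\omega}$ and $\mathcal J=\{j:\bar S^{1/\alpha}<j\le2\bar S^{1/\alpha}\}$. The total frequency $\pi(\mathcal J)$ is of order $R$. For $j\in\mathcal J$, the logarithm in \eqref{eq:lowerdet} is at least $\ell$, and $\E N_j\le1$. By Markov's inequality, $\sum_{j\in\mathcal J}\pi_jN_j\le2\pi(\mathcal J)$ with probability at least $\frac12$. The sum in \eqref{eq:lowerdet} is then at least $(\ell-2)\pi(\mathcal J)\ge R$. Thus $\risk_T\ge R/3$.
\end{proof}

\subsection{Asymptotic Equivalents and Optimality}\label{app:equivalents}

Let $a\to\infty$ with $a=O(T)$. Suppose that $0\le\psi_{T,j}\le Ce^{-a\pi_j/C}$, and that $\psi_{T,j}\to\psi(u)$ along every sequence of ranks with $a\pi_j\to u\in(0,\infty)$. Then
\begin{equation}\label{eq:riemann}
a^\omega\sum_j\pi_j\psi_{T,j}\to\frac1{\alpha\,\zeta(\alpha)^{1/\alpha}}\int_0^\infty u^{\omega-1}\psi(u)\,du .
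\end{equation}
Indeed, the left-hand side is the integral of $a\pi_j\psi_{T,j}$, with $j=\lceil xa^{1/\alpha}\rceil$, over $0<x\le d/a^{1/\alpha}$. The integrand is $O(\min\{1,x^{-\alpha}\})$ and $d/a^{1/\alpha}\to\infty$. Apply dominated convergence and substitute $u=x^{-\alpha}/\zeta(\alpha)$. We use \eqref{eq:riemann} with $\psi_{T,j}=\E(1-N_j/\ell)_+$, which is dominated thanks to \eqref{eq:unlearned}. The evaluations of $\eqrisk_T$ below therefore need only \eqref{eq:weak}.

\begin{proof}[Proof of Theorem~\ref{th:small}]
Take $a=S/\ell\asymp\tau$. If $a\pi_j\to u$, the mean of $N_j/\ell$ tends to $u$ and its variance is at most $a\pi_j\gamma/\ell\to0$. So $\psi(u)=(1-u)_+$, and the integral in \eqref{eq:riemann} equals $1/(\omega(1+\omega))=\Gamma(\omega)/\Gamma(2+\omega)$. Conclude with Theorem~\ref{th:risk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:large}]
Take $a=T\asymp\tau$. If $T\pi_j\to u$, the rescaled times $t/T$ at which $j$ is sampled converge to a Poisson process of intensity $u$ on $[0,1]$. Therefore
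\[
\psi(u)=\sum_{n\ge0}e^{-u}\frac{u^n}{n!}\,\E\Big(1-g\sum_{i\le n}\eta(U_i)\Big)_+ .
\]
Integrating term by term gives $\eqrisk_T/\risk^*_T\to\Psi(g,\eta)$, and Theorem~\ref{th:risk} gives \eqref{eq:psi}. For WSD with $g\ge1$, the law of $g\eta(U_i)$ has density $cq^{-1}g^{-1/q}x^{1/q-1}$ on $(0,1)$, and larger values do not contribute. Dirichlet's integral
\[
\int_{\R_+^n}\Big(1-\sum_ix_i\Big)_+\prod_ix_i^{1/q-1}\,dx=\frac{\Gamma(1/q)^n}{\Gamma(2+n/q)}
\]
then gives \eqref{eq:psiwsd}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Average the estimator over all relabelings, undoing each relabeling on the output. By convexity of $\KL(\pi\,\|\,\cdot)$, this does not increase its averaged risk. The new estimator commutes with relabelings. Its risk is thus the same under each of them, and it gives equal probabilities to all unseen tokens. Apply Lemma~\ref{lem:lower} with the steps $\gamma_t\equiv\ell$. The condition $N_j<\ell$ then means that $j$ is unseen, so the hypothesis holds. For these steps, $\eqrisk_T/\risk^*_T\to\Psi(1,1)=1$.
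\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:optimal}]
We have $d^{1/2+\eps/\alpha}\le k\le d^{1-\eps/\alpha}$. So $\gamma\ge\ell$, and the three assumptions hold with a smaller $\eps$. A token sampled before the cooldown has $N_j\ge\ell$. By Theorem~\ref{th:risk}, and by \eqref{eq:riemann} with $a=T$ and $\psi(u)=e^{-u}$,
\[
\risk_T\sim\eqrisk_T\le\ell\sum_j\pi_j(1-\pi_j)^{\lfloor(1-c)T\rfloor}\sim\risk^*_T .
\]
Theorem~\ref{th:lower} gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:necessary}]
The sums $N_j$ are at most those of the constant schedule $\gamma_t\equiv\gamma$. By Lemmas~\ref{lem:ceiling} and~\ref{lem:lower}, $\risk_T$ is at least $1-o(1)$ times the value of $\eqrisk_T$ for that schedule. This value is of order $K\asymp(\ell/\gamma)^\omega\risk^*_T$. For $\gamma=g\ell$, it is equivalent to $\Psi(g,1)\risk^*_T$, and the terms $n\le1$ of \eqref{eq:psi} give $\Psi(g,1)\ge1+\omega(1-g)$.
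\end{proof}

\subsection{One-Hot Features (Theorem~\ref{th:contexts})}

\begin{proof}
Fix a context $i$ and condition on $(x_t)$. Row $i$ follows \eqref{eq:sgd} for $T_i:=\#\{t:x_t=i\}$ steps, with the corresponding subsequence of step sizes. The hypotheses give $\log(\lambda_iT)\asymp\log T\asymp\log d$. W.o.p., $T_i\sim\lambda_iT$, so Assumptions~\ref{as:zipf} and~\ref{as:gamma} hold for this row with a smaller $\eps$.

We check Assumption~\ref{as:cool} for a fixed $\rho\in(\omega,\frac q{q+1})$. Let $S^{(i)}_t:=\sum_{u\ge t}\gamma_u\one\{x_u=i\}$.
\begin{itemize}
\item Suppose that $T-t\ge(\log d)^2/\lambda_i$. W.o.p., for all such $t$, context $i$ occurs at least $\lambda_i(T-t)/4$ times in the first half of the remaining steps. These steps are at least $2^{-q}\gamma_t$, while $S_t\le(T-t)\gamma_t$. Hence $S^{(i)}_t/T_i\gtrsim S_t/T$. By \eqref{eq:wsdcool} and \eqref{eq:wsdrange}, this gives the required bound on $\eta_t$, and also $S^{(i)}_0\gtrsim\gamma T_i$.
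\item Suppose that $T-t<(\log d)^2/\lambda_i$ and $x_t=i$. Then $\eta_t\le((\log d)^2/(c\lambda_iT))^q\le T_i^{-\rho/(1-\rho)}$, because $\rho/(1-\rho)<q$. Hence $\eta_t\le(\eta_t/T_i)^\rho\le(S^{(i)}_t/(\gamma T_i))^\rho$.
\end{itemize}
Theorem~\ref{th:risk} thus applies conditionally, uniformly in $i$ and in $(x_t)$ on this event. Its level $\log(d/T_i^{1/\alpha})$ equals $\ell_i+o(1)$. By \eqref{eq:unlearned} and \eqref{eq:sum}, replacing it by $\ell_i$ changes the equivalent by a factor $1+o(1)$. Outside the event, the proof of Lemma~\ref{lem:crude} bounds the loss by $C(\log d)^2$, so this case is negligible. Taking expectations and summing over $i$ gives the first claim.

Under the additional conditions, $\gamma\ge\ell_i$, and w.o.p.\ all but a fraction $o(1)$ of the steps of row $i$ precede the cooldown. As in the proof of Theorem~\ref{th:optimal}, the risk of this row is at most $(1+o(1))\risk^*_{\lambda_iT}$. For the lower bound, condition on $(x_t)$ and on the tokens observed in the other contexts. These are independent of the ranking of context $i$. Theorem~\ref{th:lower} then applies to row $i$ with $T_i$ samples, and summing over $i$ concludes the proof.
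\end{proof}

\end{document}
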